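# Reconstructing Diffusion History from a Typical Snapshot Is Equivalent to Breaking Local One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one snapshot of an epidemic on a graph, the best reconstruction of its history in mean squared error is the barycenter of the posterior. Qiu et al. (KDD 2023) proposed computing it with a neural sampler. The known NP-hardness results do not say whether this can work, because they concern adversarially chosen observations or priors. We determine the complexity of the problem when the snapshot is generated by the diffusion itself. *Polynomial-size circuits can match the barycenter on all graphs if and only if there are no local one-way functions*, that is, none in which each output bit reads a constant number of input bits. Such functions exist if factoring, discrete logarithm or standard lattice problems are hard.

When they exist, the failure is as large as possible. For any fixed SI or SIR rates and one uniformly random source, there are graphs on which the snapshot identifies the source and the barycenter has vanishing error. On the same graphs, no efficient method beats a guess that ignores the snapshot, or finds the source among the $n$ nodes with probability above $n^{-1+\epsilon}$. Assuming hardness of learning parity with noise, we prove an equally complete gap for estimating the infection rate. The main tool is an unconditional universality theorem: a snapshot can be made to reveal any local function of the source and of hidden random bits, and essentially nothing else.

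## 1 Introduction

An outbreak is often noticed only after it has spread. One sees who is susceptible, infected or recovered, and wants to know where the outbreak began, when it reached each node, and how contagious it is. Qiu et al. [22] formalized history reconstruction in this setting as the DASH problem. They argued that the target should be the *barycenter* of the posterior, and designed the method DITTO to approximate it by Markov chain Monte Carlo (MCMC) with a learned proposal.

The basic question is whether any efficient method can reach this target. The two NP-hardness theorems of [22] leave it open. The first conditions on a snapshot of probability at most $n2^{-n}$. The second builds dominating sets into the prior and asks for a likelihood maximizer to exponential precision. Neither excludes a method that is nearly optimal on the snapshots that occur under an ordinary prior. The empirical evidence is encouraging: belief propagation appears Bayes-optimal in large parameter regions on random graphs [10], and mean-field smoothing does well on benchmarks [12].

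A lower bound for typical snapshots faces three obstacles. **(i) The snapshot cannot be chosen.** A reduction controls only the graph. **(ii) Diffusion is a weak computer.** One infected neighbor suffices to infect a node, so there is no negation and no AND of two signals. **(iii) Every node is observed.** Intermediate results must leave no trace.

We overcome these obstacles in the model of [22], with an undirected graph and one infection rate shared by all edges. Our contributions are:

- **A maximal gap.** If local one-way functions exist, a snapshot can determine the source and nearly the whole history while being useless to every efficient method (Theorem 1).
- **An exact characterization.** If they do not exist, the posterior can be sampled efficiently on every graph (Theorem 2). The assumption is therefore necessary as well as sufficient.
- **Parameter estimation.** Under learning parity with noise, the infection rate can be statistically determined by one snapshot while no efficient estimator beats a constant guess (Theorem 4).
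- **Universality.** A snapshot can encode any local randomized function of the source (Theorem 7). The key step computes parity privately from ORs and independent coins.

## 2 Problem Definition

**Table 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $n,\ T$ | number of nodes, timespan |
| $\beta,\ \rho$ | infection rate, recovery rate |
| $\boldsymbol Y,\ \boldsymbol y_T$ | history, final snapshot |
| $h^{\mathtt I}_u,\ h^{\mathtt R}_u$ | hitting times of node $u$ |
| $\sigma$ | error of the blind guess |
| $\preceq_{\varepsilon,\delta}$ | approximate domination of distributions |

### 2.1 Preliminaries

**Diffusion model.** Each node of an undirected graph is in state $\mathtt S$, $\mathtt I$ or $\mathtt R$. At time 0 the *sources* are in state $\mathtt I$ and all other nodes are in state $\mathtt S$. In each step, every infected node infects each susceptible neighbor independently with probability $\beta\in(0,1)$. Then every infected node, including those just infected, recovers independently with probability $\rho\in[0,1)$. This is the SIR model of [22], and $\rho=0$ is the SI model.

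**Reconstruction error.** Let $h_u^{\mathtt I}$ be the time at which $u$ leaves $\mathtt S$ and $h_u^{\mathtt R}$ the time at which it enters $\mathtt R$, both capped at $T+1$. As in [22], the error is

$$
\operatorname{NRMSE}(\boldsymbol Y,\widehat{\boldsymbol Y})=\Bigg(\frac{\sum_u\sum_{x\in\{\mathtt I,\mathtt R\}}\big(h_u^x(\boldsymbol Y)-h_u^x(\widehat{\boldsymbol Y})\big)^2}{2n(T+1)^2}\Bigg)^{1/2}.
$$

The *barycenter* rounds each $\mathbb E[h_u^x\mid\boldsymbol y_T]$ to the nearest integer. It minimizes the expected squared NRMSE among all reconstructions.

The *blind guess* sets every hitting time to $\lfloor(T+1)/2\rfloor$, except that $h^{\mathtt R}_u=T+1$ in the SI model. On every history its error is at most $\sigma+O(1/T)$, where

$$
\sigma=1/2\ \text{ if }\rho>0,\qquad \sigma=1/\sqrt8\ \text{ if }\rho=0 .
$$

**Efficiency and one-way functions.** *Efficient* means computable by randomized circuits of polynomial size. The circuit may depend arbitrarily on the graph and the rates, unless stated otherwise. This covers polynomial-size neural networks with unlimited offline training. A quantity is *negligible* if it is eventually below every inverse polynomial.

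A function on bit strings is *$d$-local* if each output bit depends on at most $d$ input bits. We say that *local one-way functions exist* if, for some constant $d$ and all $k$ in some infinite set, there are $d$-local functions $f_k$ with the following properties. Their input and output lengths are at most $\operatorname{poly}(k)$, and every efficient algorithm finds a preimage of $f_k(x)$, for uniform $x$, with negligible probability. This is the non-uniform, infinitely-often version of one-way functions in $\mathrm{NC}^0$. It follows from each of the usual factoring, discrete logarithm and lattice assumptions [2].

**Domination.** Write $P\preceq_{\varepsilon,\delta}Q$ if $P(A)\le e^\varepsilon Q(A)+\delta$ for every event $A$, as in differential privacy [7]. Equivalently, removing mass at most $\delta$ from $P$ leaves a measure that is pointwise at most $e^\varepsilon Q$. The relation is therefore preserved by mixtures and by applying a common randomized map. Under products, its parameters add.

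### 2.2 Problem Statement

An *instance* consists of a graph, a timespan $T\le\operatorname{poly}(n)$, the rates, and a prior under which the source set is uniform given its size. Examples are one uniformly random source, which we call the *single-source* prior, and independent sources of equal probability.

**Problem 1 (Typical-case DASH).** *Input:* an instance and the final snapshot of a history $\boldsymbol Y$ drawn from it. *Output:* a reconstruction $\widehat{\boldsymbol Y}$ whose expected error is close to that of the barycenter.

The rates are known in Problem 1, so lower bounds for it also hold when they are unknown.

## 3 The Complexity of Typical Snapshots

Section 3.1 gives the lower bound, Section 3.2 its converse, and Section 3.3 the result on parameter estimation. All proofs are in Appendix B.

### 3.1 Hardness of History and Source Reconstruction

**Theorem 1 (Maximal gap).** *Assume that local one-way functions exist. Fix $\beta\in(0,1)$, $\rho\in[0,1)$ and $\epsilon\in(0,1)$. There is a sequence of single-source instances with these rates, on connected graphs with $n\to\infty$ and $T=O(\log^4n)$, such that:*

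1. *The barycenter has expected NRMSE $o(1)$, and the posterior mode of the source is correct with probability $1-o(1)$.*
2. *Every efficient reconstruction has expected NRMSE at least $\sigma-o(1)$.*
3. *Every efficient source estimator is correct with probability at most $n^{-1+\epsilon}$ for large $n$. Conditioned on the source avoiding a fixed set of at most $n^\epsilon$ nodes, this probability is at most $(1+o(1))/n$.*

The bounds $\sigma$ and $1/n$ are optimal, since they are attained without looking at the snapshot.

Theorem 1 applies to DITTO with any polynomial-size proposal and polynomially many MCMC steps. It also applies to message passing and to supervised imputation. Neither the true rates nor unlimited training histories help.

### 3.2 Necessity of the Assumption

**Theorem 2 (Converse).** *Assume that local one-way functions do not exist. For every sequence of instances and every constant $c$, there exist:*

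1. *an efficient sampler whose output, given $\boldsymbol y_T$, has expected total variation distance at most $n^{-c}$ from the posterior over histories;*
2. *an efficient reconstruction whose expected squared NRMSE is within $n^{-c}$ of the barycenter's;*
3. *for single-source instances, an efficient source estimator whose success probability is within $n^{-c}$ of optimal.*

**Corollary 3 (Dichotomy).** *Fix $\beta$ and $\rho$. The following are equivalent.*

1. *Local one-way functions do not exist.*
2. *On every sequence of instances, the barycenter's expected squared NRMSE can be matched efficiently to within any inverse polynomial.*
3. *On every single-source sequence with rates $\beta,\rho$ where the barycenter's expected NRMSE tends to 0, some efficient reconstruction has $\liminf\mathbb E[\operatorname{NRMSE}]<\sigma$.*

Here $1\Rightarrow2$ is Theorem 2, $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Theorem 1. So a general guarantee of beating the blind guess, at a single pair of rates, would already give Bayes-optimal reconstruction on all graphs at all rates.

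### 3.3 Hardness of Diffusion Parameter Estimation

Qiu et al. argue that errors in the estimated rates are computationally unavoidable. We prove this for typical snapshots, using the syndrome form of *learning parity with noise* (LPN) [4, 8].

**LPN assumption.** Fix any $\eta\in(0,1/2)$. Let $H\in\mathbb F_2^{k/2\times k}$ be uniform and let $e$ have $k$ independent Bernoulli$(\eta)$ entries. Every efficient test has negligible advantage in distinguishing $(H,He)$ from $(H,\text{uniform})$.

**Theorem 4 (A hidden infection rate).** *Assume LPN and fix $0<\beta_0<\beta_1<1$. There is a sequence of efficiently samplable random graphs with the following properties, under the SI model with $T=2$ and independent sources of a known probability.*

1. *Some estimator that sees the graph and one snapshot satisfies $\sup_{\beta\in[\beta_0,\beta_1]}\mathbb E_\beta|\widehat\beta-\beta|\to0$.*
2. *Every efficient estimator that takes the graph and the snapshot as input satisfies*
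$$\max_{\beta\in\{\beta_0,\beta_1\}}\mathbb E_\beta|\widehat\beta-\beta|\ge(\beta_1-\beta_0)/2-o(1).$$

The lower bound is the error of always guessing the midpoint of the interval.

## 4 Proposed Construction: Computing with a Snapshot

Section 4.1 isolates the computations that diffusion can perform directly. Section 4.2 shows that they suffice to compute parity privately. Section 4.3 realizes them in an undirected graph, and Section 4.4 combines the two.

### 4.1 OR Networks

An *OR network* is a directed multigraph with levels $0,1,2,3$, in which every arc goes up one level. Level 0 holds input bits $z_1,\dots,z_b$ and the constant $z_0=1$. Each arc is *sure* or *random*. Sure arcs always survive, and random arcs survive independently with a common probability $q$. A vertex is *lit* if surviving arcs lead to it from an input of value 1. The vertices of level 3 are called *cells*, and the output is the set of lit cells.

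Put $\theta=-\ln(1-q)$. We may regard each random arc as carrying an independent Poisson$(\theta)$ number of *tokens*, and as surviving when it carries at least one.

To *spread rate $\lambda$* from a vertex over a set $A$ means to add $\lceil\lambda/(\theta|A|)\rceil$ parallel random arcs from that vertex to each member of $A$. If $\theta|A|\le1$, the number of tokens is Poisson with mean in $[\lambda,\lambda+1]$. Given their number, the tokens choose members of $A$ independently and uniformly.

### 4.2 A Private Parity Gadget

Let $M=2^L$ be large, let $R=M^7$, and suppose that $\theta\le R^{-3}$. The gadget takes a constant number $a$ of arguments on level 2. It has $L$ *banks* of $R$ cells each, and it uses copies of the constant 1 on levels 1 and 2.

- **Type 0.** From each argument, spread rate $M/2$ over bank 1, and call the actual rate $\mu$. From the constant, spread rate $M^{3/2}$ over bank 1, with actual rate $\Lambda_0$.
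- **Type $i$, for $1\le i\le L$.** Consider all ordered triples of two cells in bank $i$, possibly equal, and one cell in bank $i+1$. For $i=L$, omit the third cell. For each triple, create a level-2 vertex with sure arcs to its cells. From the constant, spread rate $M^3$ over these vertices, with actual rate $\Lambda_i$.

Let $N_i$ be the number of type-$i$ tokens on arcs that leave lit vertices. If $w$ arguments are lit, the $N_i$ are independent, with $N_0\sim\operatorname{Poisson}(\Lambda_0+w\mu)$ and $N_i\sim\operatorname{Poisson}(\Lambda_i)$ for $i\ge1$. Bank $i$ receives $C_i=N_{i-1}+2N_i$ hits, and

$$
\sum_{i=1}^L(-2)^{i-1}C_i=N_0-(-2)^LN_L\equiv N_0\pmod M. \tag{1}
$$

So the counts reveal $N_0$ modulo $M$, while the large fluctuations of $N_1,\dots,N_L$ mask the rest of $N_0$. Each lit argument moves $N_0$ by about $M/2$, and two such moves nearly cancel modulo $M$.

**Lemma 5 (Private parity).** *Let $P_w$ be the law of the gadget's lit cells when $w$ arguments are lit.*

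1. *The parity $\bar w=w\bmod2$ can be computed efficiently from the lit cells, with error probability $O(L/M)$.*
2. *$P_w\preceq_{\varepsilon,\delta}P_{\bar w}$, with $\varepsilon=O(M^{-1/4})$ and $\delta=\exp(-\Omega(M^{1/4}))$.*

### 4.3 Embedding a Network in a Contact Graph

Let $k$ be a size parameter. Take a network of size $\operatorname{poly}(k)$ with $2\le2^b\le\operatorname{poly}(k)$ and

$$q=(1-\rho)^\ell\beta^{\ell-1},\qquad \ell=O(\log k).$$

Put $K=\lceil\log^2k\rceil$, $J=K^2$ and $T=2J+K+2$. A *blob* is a set of $K$ nodes. Two disjoint sets are *joined* if all edges between them are present. A *chain* is a sequence of sets in which consecutive members are joined. The graph has layers $0,\dots,T$ and five parts.

- **Population.** Layer 0 is $\mathcal U=\{0,1\}^b$. It is split by the first bit into communities $\mathcal U_0$ and $\mathcal U_1$.
- **Network.** Each level-$i$ vertex becomes a blob in layer $J+1+i(\ell+1)$. Each arc becomes a chain between the blobs of its endpoints, with $\ell$ intermediate members. These are blobs for a sure arc and single nodes for a random arc. The cells lie in layer $t_*=J+1+3(\ell+1)$, and $t_*<2J$ for large $k$.
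- **Cables.** For $c\in\{0,1\}$ and $0\le j\le b$, cable $(c,j)$ is a chain of blobs in layers $1,\dots,J$. Its last blob is joined to the blob of $z_j$. Its first blob is joined to each $s\in\mathcal U_c$ with $s_j=1$, where $s_0:=1$.
- **Tails.** Each cell's blob is continued by its own chain of blobs in layers $t_*+1,\dots,T$.
- **Clock.** The blob of $z_0$ is the first member of a further chain of blobs, one in each layer $J+1,\dots,T$. Each clock blob is joined to all other nodes of its layer.

A signal is represented by infection that reaches layer $t$ at time exactly $t$. The clock infects the rest of that layer one step later, which erases the intermediate values. The tails give the earlier layers time to recover.

**Lemma 6 (Embedding).** *There is an efficient randomized map $\Psi$ with the following property. For every source $s\in\mathcal U_c$, the diffusion can be coupled with the network's output $O$ on input $z=s$ so that, except with negligible probability:*

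1. *$\boldsymbol y_T=\Psi(O)$, where the coins of $\Psi$ are independent of $O$;*
2. *$O$ is the set of cells whose last tail blob contains no susceptible node at time $T$;*
3. *the nodes of $\mathcal U_c$ are infected by time 2 and those of $\mathcal U_{1-c}$ at time $T-K$; if $\rho>0$, each recovers within $K+1$ steps of its infection.*

### 4.4 Universality

**Theorem 7 (Universality of snapshots).** *Fix $\beta$, $\rho$ and $d$. Let $F:\{0,1\}^b\times\{0,1\}^r\to\{0,1\}^m$ be $d$-local, with $r,m\le k$ and $2\le2^b\le\operatorname{poly}(k)$. For large $k$ there are a graph as in Section 4.3, with at most $k^{200}$ nodes outside $\mathcal U$, and efficient maps $\operatorname{Dec}$ and $\operatorname{Sim}$ such that the following holds. For every source $s\in\mathcal U$ and uniform $\xi\in\{0,1\}^r$:*

1. *$\operatorname{Dec}(\boldsymbol y_T)$ is within total variation distance $O(1/k)$ of $F(s,\xi)$;*
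2. *$\boldsymbol y_T\preceq_{O(1/k),\,\delta}\operatorname{Sim}(F(s,\xi))$, with $\delta$ negligible.*

Observing the snapshot is thus equivalent to observing $F(s,\xi)$, both statistically and computationally. Theorem 1 follows by taking $F$ to be a cryptographic commitment to the source.

## 5 Related Work

**Inverse problems on graph diffusion.** Source localization goes back to Shah and Zaman [24], and likelihood-based history reconstruction to Sefer and Kingsford [23]. The barycenter formulation is due to Qiu et al. [22], and Göktürk [12] gives a recent scalable heuristic. Worst-case hardness is known for infection probabilities [25], snapshot likelihoods [22] and most likely cascades [20]. To our knowledge, no earlier result proves hardness for model-generated SI or SIR snapshots from a standard assumption, or characterizes when that problem is tractable.

**Statistical–computational gaps.** Belief propagation for epidemics was developed in [1]. On random graphs with independent sources, Ghio et al. [10] detected no phase transition, while Braunstein et al. [5] found evidence of replica symmetry breaking. Cavity calculations predict a hard phase when the sources come from a neural-network prior [11]. Low-degree lower bounds are known for the related problem of group testing [6]. These works treat natural random ensembles, heuristically or for restricted algorithms. We treat designed graphs and all efficient algorithms. Gupta et al. [14] use one-way functions against posterior sampling with generative diffusion models, where the prior itself can encode a circuit.

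**Cryptography in weak models.** We rely on known results about local cryptography [2, 15] and distributional inversion [17, 26], and Theorem 2 is a fairly direct application of them. Our commitment is a standard use of a generator, in the spirit of Naor [21]. Goldreich and Izsak [13] construct monotone one-way functions, using both AND and OR gates.

The parity gadget is inspired by secure computation from anonymous messages [18] and by additive randomized encodings [3, 16]. Masking counts with noise that cancels in the desired output also appears in shuffle-model privacy [9]. In those settings each party may run an arbitrary local encoder. Here the encoder must itself consist of ORs and independent coins.

## 6 Conclusion

Near-optimal history reconstruction from typical snapshots is efficient on all graphs exactly when local one-way functions do not exist. Under standard assumptions, a snapshot can determine the source, the history or the infection rate and still give an efficient observer no useful estimate of it. Any efficient method with a guarantee of approaching the barycenter must therefore restrict the class of instances.

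## Appendix A: Preliminaries for the Proofs

### A.1 The SIR Model as Shortest Paths

We use the standard timed version of the live-edge representation [19]. Draw the following independently.

- For each ordered adjacent pair $(v,u)$, a delay $\tau_{vu}\ge1$ with $\Pr[\tau_{vu}>j]=(1-\beta)^j$.
- For each node $v$, a duration $D_v\ge0$ with $\Pr[D_v\ge j]=(1-\rho)^j$.

Let $D'_v=D_v+1$ for sources and $D'_v=D_v$ otherwise. Call $(v,u)$ *open* if $\tau_{vu}\le D'_v$. Let $t_u$ be the least total delay of an open path from a source to $u$. Node $u$ is susceptible before $t_u$, infected during $[t_u,t_u+D'_u)$, and recovered afterwards.

This is the process of Section 2.1. Indeed, $D'_v$ is the number of attempts that $v$ makes on each neighbor, and $\tau_{vu}$ is the index of the first successful attempt on $u$. Call $v$ *live* if $D'_v\ge1$.

**Lemma 8 (Relay).** *Consider a graph with disjoint blobs of size $K$. With probability at least $1-n^3(1-\beta^2(1-\rho))^K$, the following holds for every chain of blobs $B_1,\dots,B_j$ with $j\ge1$. If $v$ is live and joined to $B_1$, and $u$ is joined to $B_j$, then $t_u\le t_v+j+1$.*

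*Proof.* By a union bound, with the stated probability the following holds for every blob $B$ and all nodes $v,u$ joined to it, including $v=u$: some $w\in B$ has $D_w\ge1$ and $\tau_{vw}=\tau_{wu}=1$. Apply this successively to reach a live node in each of $B_1,\dots,B_{j-1}$, one step at a time. Apply it once more to cross $B_j$ and reach $u$ in two steps. ∎

The failure probability is negligible when $K=\lceil\log^2k\rceil$ and $n\le\operatorname{poly}(k)$.

### A.2 Cryptographic Facts

The reductions behind both facts are black-box and work one security parameter at a time. They therefore apply to non-uniform families on any infinite index set.

**Fact A ([15] with [2]).** *If local one-way functions exist, then for $\kappa$ in an infinite set there are $O(1)$-local maps $G_\kappa:\{0,1\}^{r_0}\to\{0,1\}^{r_0+1}$, with $r_0\le\operatorname{poly}(\kappa)$, that are pseudorandom. That is, every efficient test distinguishes $G_\kappa(\text{uniform})$ from uniform with negligible advantage.*

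A family $g_k$ is *distributionally one-way* if there is a constant $c$ such that, for every efficient $A$ and all large $k$ in the index set, the pairs $(\omega,g_k(\omega))$ and $(A(g_k(\omega)),g_k(\omega))$ are at total variation distance greater than $k^{-c}$. Here $\omega$ is uniform.

**Fact B ([17, 26] with [2]).** *Suppose that a family with polynomial input and output lengths is distributionally one-way, and that its output bits are computable in nondeterministic logarithmic space with polynomial advice (NL/poly). Then local one-way functions exist.*

To see how the cited results combine, note that the one-way function obtained from [17, 26] consists of independent copies of $g_k(\omega)$, each accompanied by a random affine hash function, a random length, and the prefix of that length of the hash of $\omega$. Its bits are still in NL/poly. By [2], a one-way function in NL/poly yields one in $\mathrm{NC}^0$.

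## Appendix B: Proofs

Appendices B.4–B.6 are unconditional and do not use B.1–B.3. Circuits can sample all the real-valued probabilities below with negligible error, which we absorb into the error terms.

### B.1 Proof of Theorem 1

Let $G$ be the concatenation of $\kappa$ independent copies of the generator in Fact A. It is local and pseudorandom, and its range occupies at most a $2^{-\kappa}$ fraction of its codomain.

Let $\xi$ consist of a seed $x_j$ and a string $u_j$ of the output length of $G$, for each $j\le b$. Define $F(s,\xi)$ to have $b$ blocks:

$$
F(s,\xi)_j=\begin{cases}G(x_j)&\text{if }s_j=0,\\ u_j&\text{if }s_j=1.\end{cases}
$$

This function is local. Choose $k$ to be a fixed power of $\kappa$ that bounds the lengths of $\xi$ and $F$ whenever $b\le\kappa$. Set $b=\lceil(201/\epsilon)\log_2k\rceil$ and apply Theorem 7. Then $n$ and $\kappa$ are polynomially related, $T=O(\log^4n)$, and at most $k^{200}\le n^\epsilon/k$ nodes lie outside $\mathcal U$. In particular, the source is in $\mathcal U$ with probability $1-o(1)$.

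**Two reference histories.** Let $\boldsymbol Y^c$ have $h^{\mathtt I}=0$ on $\mathcal U_c$ and $h^{\mathtt I}=T$ elsewhere. Let it have $h^{\mathtt R}=h^{\mathtt I}$ if $\rho>0$, and $h^{\mathtt R}=T+1$ if $\rho=0$. Since $K=o(T)$, Lemma 6(3) gives, uniformly over sources $s\in\mathcal U_c$,

$$
\mathbb E_s[\operatorname{NRMSE}(\boldsymbol Y,\boldsymbol Y^c)]=o(1),\qquad \operatorname{NRMSE}(\boldsymbol Y^0,\boldsymbol Y^1)=2\sigma-o(1). \tag{2}
$$

**Part 1.** Declare $s_j=0$ exactly when block $j$ of $\operatorname{Dec}(\boldsymbol y_T)$ lies in the range of $G$. For $s\in\mathcal U$, this recovers $s$ except with probability $O(1/k)+b2^{-\kappa}$. The posterior mode does at least as well on average.

Outputting $\boldsymbol Y^c$ for the decoded community has expected squared error $o(1)$, by (2) and because NRMSE is at most 1. The barycenter's expected squared error is no larger.

**Indistinguishability.** Let $Q$ be the law of $\operatorname{Sim}$ on a uniform string. By a hybrid argument, $F(s,\xi)$ is pseudorandom. This holds uniformly in $s$, because the worst $s$ can be hardwired into a circuit. Theorem 7(2) now gives, for every efficient test $A$ (which may depend on $s$) and every $s\in\mathcal U$,

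$$
\Pr\nolimits_s[A(\boldsymbol y_T)=1]\le e^{O(1/k)}\,Q[A=1]+\text{negligible}. \tag{3}
$$

**Part 3.** Given an efficient estimator $\widehat s$, apply (3) to the tests $\mathbf 1[\widehat s=s]$ and sum over $s\in\mathcal U$. Their $Q$-probabilities sum to at most 1, so

$$\sum_{s\in\mathcal U}\Pr\nolimits_s[\widehat s=s]\le1+o(1).$$

This is the conditional bound. The unconditional success probability is at most $(n^\epsilon/k+1+o(1))/n\le n^{-1+\epsilon}$.

**Part 2.** Applying (3) to a test and to its complement shows that every efficient $[0,1]$-valued statistic has the same mean under $\Pr_s$ and under $Q$, up to $o(1)$. Use the statistics $\operatorname{NRMSE}(\widehat{\boldsymbol Y},\boldsymbol Y^c)$. By (2) and the triangle inequality,

$$
\begin{aligned}
\mathbb E[\operatorname{NRMSE}(\boldsymbol Y,\widehat{\boldsymbol Y})]
&\ge\tfrac12\sum_{c=0}^1\mathbb E_Q[\operatorname{NRMSE}(\widehat{\boldsymbol Y},\boldsymbol Y^c)]-o(1)\\
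&\ge\tfrac12\operatorname{NRMSE}(\boldsymbol Y^0,\boldsymbol Y^1)-o(1)=\sigma-o(1).\qquad∎
\end{aligned}
$$

### B.2 Proof of Theorem 2

**The snapshot map is in NL/poly.** Truncate the delays and durations of Appendix A.1 at $T+1$, which does not affect the history. Generate each of them, and the number of sources, by comparing a uniform $n$-bit integer with hardwired thresholds. Give each node a uniform $n$-bit key, and take the nodes with the smallest keys as sources, breaking ties by index.

Let $\omega$ collect these bits. The resulting history $\boldsymbol Y(\omega)$ is efficiently computable, and its law is within $\operatorname{poly}(n)2^{-n}$ of the true law. Encode the snapshot as

$$g(\omega)=\big(\mathbf 1[t_u\le T],\ \mathbf 1[t_u+D'_u\le T]\big)_u .$$

Delays, durations and membership in the source set are computable in logarithmic space from $\omega$ and the advice. Each bit of $g$ asserts that some open path from a source has total delay at most a given bound. A nondeterministic machine guesses this path, storing only the current node and the elapsed time.

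**Part 1.** Fix $c'$. Let $S(n)$ be the least size of a randomized circuit $A$ for which $(A(g(\omega)),g(\omega))$ is within $n^{-c'}$ of $(\omega,g(\omega))$. If $S(n)$ were not polynomially bounded, then $\log S(n)/\log n\to\infty$ along an infinite set. The family $g$ would be distributionally one-way on that set, and Fact B would contradict our assumption.

So $A$ is efficient. The sampler $\boldsymbol Y(A(\boldsymbol y_T))$ has expected distance $\delta=O(n^{-c'})$ from the posterior.

**Part 2.** Draw $N$ samples, average each hitting time, and round. Measure time in units of $T+1$. For one hitting time, let $\mu$ be the posterior mean and $\widehat\mu$ the sample mean. Then $\mathbb E|\widehat\mu-\mu|\le\delta+N^{-1/2}$.

Let $\gamma$ and $\widehat\gamma$ be the grid points nearest to $\mu$ and $\widehat\mu$. Then $|\widehat\gamma-\mu|\le|\gamma-\mu|+2|\widehat\mu-\mu|$. All these numbers lie in $[0,1]$, so the excess squared error is

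$$\mathbb E[(\widehat\gamma-\mu)^2-(\gamma-\mu)^2]\le4(\delta+N^{-1/2}).$$

Average this over the $2n$ hitting times.

**Part 3.** Output the most frequent source among the samples. The empirical source distribution has expected $\ell_2$ distance at most $N^{-1/2}$ from the sampler's source distribution. Its expected $\ell_\infty$ distance from the posterior is therefore at most $\delta+N^{-1/2}$, and the loss in success probability is at most twice that.

Taking $c'=c+1$ and $N=\lceil n^{2c+2}\rceil$ proves all three parts. ∎

### B.3 Proof of Theorem 4

We make the snapshot equivalent to an LPN syndrome whose noise rate depends on $\beta$. The masking tokens now come from the random sources, so their law does not depend on $\beta$.

**Tokens.** Let $m=k/2$ and draw $H\in\{0,1\}^{m\times k}$ uniformly. Use a bank $(j,i)$ for each $1\le j\le k$ and $1\le i\le m$, and a *row bank* for each $i$. Every bank has $R=k^{17}$ cells. We name each token type by its count.

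- A *signal* token of type $X_{j,0}$ hits bank $(j,1)$.
- A *mask* token of type $X_{j,i}$, for $i\ge1$, hits bank $(j,i)$. It also hits bank $(j,i+1)$ if $i<m$, and row bank $i$ if $H_{ij}=1$.
- A *mask* token of type $Z_i$ hits row bank $i$ twice.

Every hit lands on an independent uniform cell of its bank. The numbers of hits are

$$
C_{j,i}=X_{j,i-1}+X_{j,i},\qquad C_i=\sum_jH_{ij}X_{j,i}+2Z_i. \tag{4}
$$

**The graph.** Each node is a source with probability $p=k^{-60}$. Blobs have size $\lceil\log^2k\rceil$.

- Layer 2 has one node for each cell $o$.
- Layer 1 has a blob $B_o$ joined to each cell $o$. For each cell $o$ of a bank $(j,1)$, it also has a single node $w_o$ adjacent to $o$.
- Layer 0 has a group of nodes for each mask type and each tuple of cells that this type can hit. The group is joined to the blobs of those cells. Layer 0 also has, for each $w_o$, a private group of $W=\lceil1/(25Rp)\rceil$ nodes joined to $w_o$.
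- Two further blobs in layer 1 are each joined to all other nodes of layers 0 and 1.

Regard a node in a mask group as carrying Poisson$(-\ln(1-p))$ tokens, and as a source when it carries at least one. A type has at most $R^3$ groups. We can therefore give them a common size that makes its total mean lie in $[k^6,k^6+1]$. The graph has polynomial size, and we label it so that it displays $H$.

For each $w_o$, consider the event that its private group infects it at time 1 and that its delay to $o$ is 1. These events are independent of each other and of the mask tokens. Each has probability

$$\beta\big(1-(1-p\beta)^W\big)=:1-e^{-\lambda(\beta)/R},\qquad \lambda(\beta)=(1+o(1))\beta^2/25,$$

uniformly on $[\beta_0,\beta_1]$. Represent each event by Poisson$(\lambda(\beta)/R)$ signal tokens. The counts $X_{j,0}$ are then independent Poisson$(\lambda(\beta))$.

Layers 1 and 2 contain $O(k^{20})$ nodes. So with probability $1-o(1)$, uniformly in $\beta$, they contain no source, layer 0 contains a source, and Lemma 8 applies. On this event, the two extra blobs ensure that layers 0 and 1 are fully infected by time 2. A cell is infected by time 2 exactly when a token hits it. We may therefore analyze the token model.

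Let $e_j=X_{j,0}\bmod2$. These bits are independent Bernoulli$(\eta)$, with $\eta=(1-e^{-2\lambda(\beta)})/2$. For large $k$ we have $\eta\in[\eta_0,1/24]$, where $\eta_0>0$ depends only on $\beta_0$.

**Part 1.** With probability $1-o(1)$ there are $O(k^8)$ hits and no two land on the same cell. The snapshot then reveals all counts in (4), and hence the syndrome

$$(He)_i\equiv C_i+\sum_jH_{ij}\sum_{i'\le i}C_{j,i'}\pmod2 .$$

The binary entropy of $1/10$ is less than $1/2$. By a union bound, with probability $1-o(1)$ the kernel of $H$ over $\mathbb F_2$ has no nonzero vector of weight at most $k/10$. Also $|e|\le k/20$ with probability $1-o(1)$. So $e$ is the unique lightest vector with its syndrome.

Thus $\widehat\eta=|e|/k$ can be computed from the snapshot. The estimator $\widehat\beta=(-\frac{25}2\ln(1-2\widehat\eta))^{1/2}$, clipped to $[\beta_0,\beta_1]$ and set to $\beta_1$ if undefined, is uniformly consistent.

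**Part 2.** Let $\mathcal L_H(x)$ be the law of the token-model snapshot given signal counts $x\in\mathbb Z_{\ge0}^k$. It does not depend on $\beta$, and it can be sampled efficiently.

Suppose that $\|x\|_1,\|x'\|_1\le k$ and $Hx\equiv Hx'\pmod2$. Put $\Delta=x'-x$. Add $(-1)^i\Delta_j$ to every $X_{j,i}$, including $i=0$, and add the integer $-(-1)^i(H\Delta)_i/2$ to $Z_i$. This replaces $x$ by $x'$ and preserves (4). The mask counts move by at most $2k^2$ in total.

By unimodality, the total variation distance between a Poisson$(\Lambda)$ variable and its shift by one equals its largest point mass, which is at most $\Lambda^{-1/2}$. Hence $\mathcal L_H(x)$ and $\mathcal L_H(x')$ are within $2k^2\cdot k^{-3}=2/k$.

Define $\operatorname{Sim}(H,v)$ as follows. Find $x'\in\{0,1\}^k$ with $Hx'\equiv v$ by Gaussian elimination, taking $x'=0$ if there is none, and sample $\mathcal L_H(x')$. The true signal counts sum to at most $k$ with probability $1-o(1)$. So $(H,\boldsymbol y_2)$ is within $o(1)$ of $(H,\operatorname{Sim}(H,He))$.

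LPN at rate $\eta_0$ implies LPN at every rate $\eta\in[\eta_0,1/24]$, by adding the syndrome of independent extra noise. Hence, up to advantage $o(1)$, efficient tests cannot distinguish $(H,\boldsymbol y_2)$ from $(H,\operatorname{Sim}(H,\text{uniform}))$. Call the latter law $Q$. It does not depend on $\beta$.

Clipping an estimator to $[\beta_0,\beta_1]$ cannot increase its error. For any efficient clipped estimator,

$$
\sum_{i=0}^1\mathbb E_{\beta_i}|\widehat\beta-\beta_i|
\ge\mathbb E_Q\big[|\widehat\beta-\beta_0|+|\widehat\beta-\beta_1|\big]-o(1)\ge\beta_1-\beta_0-o(1).\qquad∎
$$

### B.4 Proof of Lemma 5

We first record three estimates for the Poisson mass function $\pi_\lambda(y)=e^{-\lambda}\lambda^y/y!$.

**Lemma 9.** *Let $\lambda>0$ and $\gamma\ge0$, let $y\ge0$ be an integer, and put $\Delta=y-\lambda$. Then*

$$
\ln\frac{\pi_{\lambda+1}(y+1)}{\pi_\lambda(y)}\le\frac{\Delta(\Delta+1)}{\lambda(y+1)},\qquad
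\ln\frac{\pi_{\lambda+\gamma}(y)}{\pi_\lambda(y)}\le\frac{\gamma\Delta}\lambda,\qquad
\frac{\pi_\lambda(y+1)}{\pi_\lambda(y)}=\frac\lambda{y+1}.
$$

*Proof.* The first logarithm equals $-1+y\ln(1+1/\lambda)+\ln\frac{\lambda+1}{y+1}$. By $\ln x\le x-1$, it is at most $\Delta/\lambda-\Delta/(y+1)$, which is the stated bound. The second equals $-\gamma+y\ln(1+\gamma/\lambda)\le\gamma\Delta/\lambda$. The third is immediate. ∎

*Proof of Lemma 5.* Given $N=(N_0,\dots,N_L)$, bank $i$ receives $C_i$ uniform hits, and all hits are independent. So the lit cells are obtained from $C=(C_1,\dots,C_L)$ by a randomized map that does not depend on $w$.

Call $N$ *typical* if

$$|N_0-\Lambda_0-w\mu|\le M^{7/8}\qquad\text{and}\qquad|N_i-\Lambda_i|\le M^{13/8}\quad(1\le i\le L).$$

A Poisson$(\lambda)$ variable deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2(\lambda+x)))$. So $N$ is typical except with probability $\delta=\exp(-\Omega(M^{1/4}))$.

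**Part 1.** For typical $N$, each $C_i\le4M^3$. The probability that two hits share a cell is then at most $L(4M^3)^2/(2R)=8L/M$. If no two do, the lit cells reveal $C$, and (1) reveals $N_0\bmod M$.

Moreover, $|N_0-\Lambda_0-wM/2|\le M^{7/8}+a<M/4$. Thus $N_0-\Lambda_0$, taken modulo $M$, is closer to 0 than to $M/2$ exactly when $w$ is even.

**Part 2.** Write $w=\bar w+2j$ and define

$$N'_i=N_i-jM(-1/2)^i\qquad(0\le i\le L).$$

The shifts are integers because $M=2^L$. The map $N\mapsto N'$ is injective and preserves every $C_i=N_{i-1}+2N_i$. If $N$ is typical, then $N'$ is nonnegative. It therefore suffices to show that the probability of a typical $N$ under $w$ is at most $e^{O(M^{-1/4})}$ times the probability of $N'$ under $\bar w$.

*Coordinate 0.* Put $\lambda=\Lambda_0+\bar w\mu$ and $\gamma=2j\mu-jM\in[0,a]$, so that $\Lambda_0+w\mu=\lambda+jM+\gamma$. The deviation $\Delta=N'_0-\lambda$ satisfies $|\Delta|\le M^{7/8}+a$.

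Pass from $\pi_\lambda(N'_0)$ to $\pi_{\lambda+jM}(N_0)$ in $jM$ steps, each raising both the mean and the argument by one. The deviation remains $\Delta$, and both quantities remain at least $M^{3/2}/2$. By Lemma 9, each step raises the logarithm by at most $O(M^{7/4-3})$, for a total of $O(M^{-1/4})$. Raising the mean by the remaining $\gamma$ adds at most $O(M^{-5/8})$.

*Coordinates $i\ge1$.* The mean $\Lambda_i$ is the same under $w$ and $\bar w$. Every integer between $N_i$ and $N'_i$ is within $2M^{13/8}$ of it. By Lemma 9, each unit shift changes the logarithm by $O(M^{-11/8})$. There are at most $jM$ unit shifts over all these coordinates, contributing $O(M^{-3/8})$.

Adding the contributions proves the claim. ∎

### B.5 Proof of Lemma 6

Use the representation of Appendix A.1. Say that a random arc survives if its $\ell$ single nodes are live and the $\ell-1$ upward delays between them equal 1. These events are independent and have probability $q$. They define $O$. They are also independent of the durations in layers above $t_*$.

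We work on the event of Lemma 8. If $\rho>0$, we also assume that every $D_u\le K$. This fails with probability at most $n(1-\rho)^K$, which is negligible.

**Step 1: infection times are nearly deterministic.** Every edge changes the layer by at most one. So a node $u$ in layer $t$ has $t_u\ge t$.

For $t\ge J+1$, cable $(c,0)$ followed by the clock up to layer $t$ is a chain of $t$ blobs whose first member is joined to $s$. Lemma 8 gives $t_u\le t+1$ for every non-clock node of layer $t$. Dropping the last blob gives $t_u=t$ for clock nodes.

Every node of $\mathcal U_c$ is joined to the first blob of cable $(c,0)$, so it has $t_u\le2$.

Now consider a cable node or a node of $\mathcal U_{1-c}$. Go up cable $(c,0)$ to the blob of $z_0$, cross to the blob of $z_j$ if needed, and descend the appropriate cable. This gives a chain of at most $2J+1$ blobs whose last member is joined to the node. Hence $t_u\le2J+2$. Equality holds on $\mathcal U_{1-c}$, because every path between the communities visits layer $J+1$. Since $2J+2=T-K$, this proves part 3.

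All nodes in layers up to $t_*$ are therefore infected by time $T-K$. At time $T$ they are all in state $\mathtt I$ if $\rho=0$, and all in state $\mathtt R$ if $\rho>0$.

**Step 2: the tails record $O$.** Let $u$ lie in layer $t>t_*$, in the tail of cell $o$. We claim that $t_u=t$ if and only if $o\in O$.

Suppose that $t_u=t$. Then some open path from $s$ to $u$ climbs one layer at every step, with every delay equal to 1. It follows a cable $(c,j)$ with $s_j=1$ to the blob of $z_j$. It cannot continue along the clock, since leaving the clock above layer $J+1$ requires an edge within a layer. So it follows a network path from $z_j$ to $o$. Every node before $u$ on the path is live, so every random arc on it survives. Hence $o\in O$.

Conversely, take a surviving network path from an input of value 1 to $o$, and extend it by the cable and the tail. The result alternates between nonempty chains of blobs and the single nodes of surviving random arcs. Start from the live node $s$. Lemma 8 carries the infection across each chain of blobs at one layer per step. Survival carries it across each random arc at the same speed, ending at a live node. Hence $t_u=t$.

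By Step 1, $t_u=t+1$ when $o\notin O$. Taking $t=T$ proves part 2.

**Step 3: the map $\Psi$.** Given $O$, assign to layers up to $t_*$ the constant state found in Step 1. In each layer $t>t_*$, assign infection time $t$ to the clock and to the tails of cells in $O$, and $t+1$ to the other tails. Draw independent durations for these nodes and output their states at time $T$.

This map does not depend on $s$. Using the true durations as its coins gives $\Psi(O)=\boldsymbol y_T$, which proves part 1. ∎

### B.6 Proof of Theorem 7

Let $M$ be the least power of two with $M\ge k^8$. Choose the least $\ell$ for which $q=(1-\rho)^\ell\beta^{\ell-1}$ gives $\theta\le M^{-21}$. Then $\ell=O(\log k)$ and $\theta=\Theta(M^{-21})$. We build the network level by level, copying values upward by sure arcs where needed.

**Level 1: random bits.** Create $r$ vertices, each receiving $\lceil(\ln2)/\theta\rceil$ random arcs from $z_0$. Let $\xi'$ be their values. Each is independently unlit with probability in $[e^{-\theta}/2,1/2]$. So the law of $\xi'$ is pointwise at most $e^{k\theta}$ times the uniform law.

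**Level 2: ORs.** The products $\prod_{i\in A}(1+x_i)$, for $A\subseteq\{1,\dots,d\}$, form a basis of the functions $\mathbb F_2^d\to\mathbb F_2$. For nonempty $A$, the product equals $1+\bigvee_{i\in A}x_i$. Each bit of $F(z,\xi')$ is therefore the parity of at most $2^d$ terms, each an OR of variables or the constant 1. Compute these terms by sure arcs. Pad with vertices that are never lit, so that each output bit has exactly $a=2^d$ terms.

**Level 3: parities.** Attach a separate parity gadget to the terms of each output bit.

The network has $O(kLM^{24})$ vertices and arcs. The embedding replaces each by $\operatorname{polylog}(k)$ nodes, including tails. The cables and the clock add $\operatorname{polylog}(k)$ more. So there are at most $k^{193}\operatorname{polylog}(k)\le k^{200}$ nodes outside $\mathcal U$.

**Part 1.** The map $\operatorname{Dec}$ reads $O$ by Lemma 6(2) and decodes each gadget by Lemma 5(1). It returns $F(s,\xi')$ except with probability $O(kL/M)$ plus a negligible term. The law of $\xi'$ is within $O(k\theta)$ of uniform. Both errors are $O(1/k)$.

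**Part 2.** Given $v\in\{0,1\}^m$, the map $\operatorname{Sim}$ samples the cells of gadget $i$ from $P_{v_i}$, independently for each $i$, and applies $\Psi$.

Conditionally on $\xi'$, the true gadgets are independent. By Lemma 5(2), their joint law is dominated by $\prod_iP_{F(s,\xi')_i}$, with

$$\varepsilon=O(kM^{-1/4})=O(1/k),\qquad\delta=k\exp(-\Omega(k^2)).$$

Average over $\xi'$ and replace its law by the uniform law. This adds $k\theta$ to $\varepsilon$. Finally apply $\Psi$ to both sides and use Lemma 6(1), which adds a negligible term to $\delta$. ∎

## Appendix C: Limitations & Future Work

The hard graphs are designed, very large, and contain nodes of high degree. Our results rule out general guarantees, but they do not predict failure on the benchmarks of [22]. Whether a comparable gap occurs on bounded-degree graphs, or on standard random graphs, remains open.

The characterization is for circuits. This strengthens Theorem 1, but it means that Theorem 2 gives a small circuit for each instance without giving a procedure for finding it.

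Theorem 4 is proved for the SI model under LPN, and we have no converse for it. We do not know whether local one-way functions alone suffice to hide the infection rate.
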